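# How much of the knapsack integrality gap can weight-ordered inequalities close?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partition cover inequalities of Anand, Jayaswal and Srirangacharyulu have coefficients that follow the order of the item weights, apart from one exceptional class. We determine how strong inequalities of this kind can be. Call a valid inequality *$k$-ordered* if its support splits into $k$ sets, on each of which a heavier item never has a smaller coefficient. The size of the coefficients is unrestricted. For every fixed $k$ and large $n$, we construct knapsacks with at most $n$ items on which all $k$-ordered inequalities together close only an $n^{-\Omega(1/k)}$ fraction of the integrality gap. This applies jointly to partition cover, knapsack cover, weight, and sequentially up-lifted minimal cover inequalities. The bound is tight: for $3\le k\le n^{1/12}/9$, the worst-case fraction is $\exp(-\Theta(\min\{\theta,\theta^2\}))$, where $\theta=(\ln n)/k$. In contrast, the approximation ratio of these inequalities tends to 1 as $k$ grows, uniformly in $n$. For $n\ge14k$, its worst-case value is $1+\Theta(\min\{1/k,\ \ln(n/k)/k^2\})$ for both maximum and minimum knapsack.

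**Keywords:** Knapsack polytope, Valid inequalities, Partition cover inequalities, Integrality gap, Lower bounds

## 1 Introduction

The knapsack polytope (KP) is the convex hull of the binary solutions of one capacity constraint. Its valid inequalities (VIs) can be used in any integer program that contains such a constraint. A family of VIs is commonly judged by the fraction of the integrality gap that it closes, or by the ratio between the resulting bound and the optimum.

Anand et al. (preprint) partition a non-minimal cover into classes $C_1,\dots,C_q$, with $q\le6$, and give the items of $C_j$ coefficient $j$. Except for $C_1$, the classes are formed in order of weight. The resulting $q$-partition cover inequalities (qPCIs) perform well on fixed-charge transportation problems. One may try to improve them by using more classes, other coefficients, or more exceptions to the weight order. We ask how far all such improvements can go.

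Earlier limitations concern the size of the coefficients. Bienstock and McClosky (2012) showed that VIs with integer coefficients at most $n^{1-\delta}$ can leave a ratio close to 2. Faenza et al. (2018) proved the same for minimum knapsack when inequalities of bounded pitch are combined with the knapsack cover inequalities of Carr et al. (2000). Their hard instances have at most three distinct weights, so the weight order is not the obstacle there. On the positive side, Faenza and Sanità (2015) showed that $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct coefficients give ratio $1+\varepsilon$ for maximum knapsack.

The closest work on the order of the coefficients is structural. Faenza et al. (2018), whose pitch-2 inequalities are the complemented form of the case $q=2$, exhibit a facet in which a lighter item has a larger coefficient. They call this an *inversion*. Bienstock and Zuckerberg (2018) use an exchange argument to limit the inversions of undominated VIs with bounded coefficients. We know of no earlier bound on the strength that is lost when only inversions are restricted.

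In this paper, we allow arbitrary coefficients that follow the weights on each of $k$ sets of items. For fixed $k$, these VIs may close only a polynomially small fraction of the gap. Closing any fixed fraction between 0 and 1 in the worst case takes $k=\Theta(\log n)$ (Theorem 1). The ratio behaves differently. A ratio of $1+\varepsilon$ is reached with $k=O(\min\{1/\varepsilon,\sqrt{(\log n)/\varepsilon}\})$, which improves the bound on $k$ implied by Faenza and Sanità, and we determine the worst-case excess over 1 up to a constant factor whenever $n\ge14k$ (Theorem 2).

Section 2 defines the inequalities and develops three tools. Section 3 treats the fraction of the gap closed, Section 4 treats the ratio, and Section 5 concludes.

## 2 Valid Inequalities based on Ordered Partitions

Let $P=\{y\in[0,1]^N: ay\le b\}$, $Y=P\cap\{0,1\}^N$ and $KP=Conv(Y)$. We assume $0<a_i\le b<\sum_{j\in N}a_j$ for all $i$. Objectives and VIs have nonnegative coefficients. We use the following notation.

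| Symbol | Meaning |
|---|---|
| $[M]$ | $\{1,\dots,M\}$ |
| $\alpha(S)$ | $\sum_{i\in S}\alpha_i$ |
| $\lambda$ | the surplus $a(N)-b$ |
| $t^+$ | $\max\{t,0\}$ |
| $val(\cdot)$ | the maximum of the objective $cy$ over a set |

A pair $(i,j)$ is an *inversion* of $\alpha$ if $a_i<a_j$ and $\alpha_i>\alpha_j$. A set of items is *ordered* if it contains no inversion. A VI $\alpha y\le\beta$ is *$k$-ordered* if its support is a union of $k$ ordered sets. Let $P_k$ consist of the points of $[0,1]^N$ that satisfy all $k$-ordered VIs. The knapsack constraint is 1-ordered, so $KP\subseteq P_k\subseteq P$.

Inversions form a strict partial order, whose chains we call *reversals*. By the theorem of Mirsky (1971), a set is a union of $k$ ordered sets exactly when it has no reversal of $k+1$ items.

**Remark 1.**

(a) Cover and extended cover inequalities are 1-ordered. So are the knapsack cover inequalities $\sum_{i\in C}\min\{a_i,\lambda_C\}(1-y_i)\ge\lambda_C$, where $\lambda_C=a(C)-b>0$.

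(b) For every $q$, a qPCI built by the rule in Remark 2 of Anand et al. is 2-ordered, with sets $C_1$ and $C\setminus C_1$. The $(1,k)$-configuration inequalities and the weight inequalities of Weismantel (1997) are also 2-ordered.

(c) Sequentially up-lifted minimal cover inequalities are 3-ordered. Indeed, each lifted coefficient is $f(a_i)$ or $f(a_i)+1$ for one nondecreasing function $f$ (Balas and Zemel, 1978).

Thus $P_3$ satisfies all these inequalities. Our first tool is an exchange argument of the kind used by Bienstock and Zuckerberg (2018).

**Proposition 1.** *Let $(i,j)$ be an inversion of a VI $\alpha y\le\beta$.*

*(a) Swapping $\alpha_i$ and $\alpha_j$ gives a VI. For any $\rho\ge0$, the swap preserves the sum of the $i$th and $j$th entries of $\alpha-\rho a$, and both new entries lie between the old ones.*

*(b) Every $y\in Y$ with $\alpha y=\beta$ has $y_i\ge y_j$.*

*Proof.* If $y\in Y$ has $y_i=0$ and $y_j=1$, replacing item $j$ by item $i$ gives $y'\in Y$ with $\alpha y'>\alpha y$. This proves (b). The swap increases the left-hand side only at such points $y$, where its new value is $\alpha y'\le\beta$. Finally, $\alpha_j-\rho a_i$ and $\alpha_i-\rho a_j$ lie in $[\alpha_j-\rho a_j,\ \alpha_i-\rho a_i]$ and have the same sum as its endpoints. □

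The second tool removes long reversals. Its error is a product of two interval lengths, whereas rounding the coefficients would give a first-order error.

**Proposition 2.** *Let $\alpha y\le\beta$ be a VI, $\rho\ge0$, $U\subseteq N$ and $y^*\in[0,1]^N$. Suppose that $y_i^*\ge y_j^*$ for every inversion $(i,j)$ in $U$. Cover the numbers $\alpha_i-\rho a_i$ $(i\in U)$ by $p$ disjoint intervals, and the numbers $y_i^*$ $(i\in U)$ by $p'$ disjoint intervals. Let $d_i$ and $d_i'$ be the lengths of the two intervals of item $i$. Then permuting the coefficients within $U$ gives a VI $\alpha'y\le\beta$ for which $U$ is a union of $p+p'-1$ ordered sets, $|\alpha_i'-\alpha_i|\le d_i$, and*
$$|\alpha'y^*-\alpha y^*|\le\tfrac12\sum_{i\in U}|\alpha_i'-\alpha_i|\,d_i'.$$

*Proof.* A *cell* consists of the items with the same pair of intervals. Swap inversions inside cells until none remains. This terminates because each swap increases $\sum_i\alpha_ia_i$. By Proposition 1(a), validity is preserved and every item stays in its cell, so $|\alpha_i'-\alpha_i|\le d_i$. The differences $\alpha'_i-\alpha_i$ sum to zero in each cell. We may therefore subtract from $y_i^*$ the midpoint of its interval, which gives the error bound.

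Consider a swap of $(i,j)$ and an item $l$ in another cell. If $(i,l)$ or $(j,l)$ is an inversion afterwards, then $(i,l)$ was one before. If $(l,i)$ or $(l,j)$ is an inversion afterwards, then $(l,j)$ was one before. Hence every final inversion leads from one cell to a different cell, and there was initially an inversion from the first cell to the second.

Number both families of intervals increasingly. Along an initial inversion, neither index increases. Along a final inversion, their sum therefore strictly decreases. So a final reversal has at most $p+p'-1$ items. □

We apply this with the following intervals. For $0<\tau<\tau'$ and an integer $m\ge L:=\ln(\tau'/\tau)$, the *$(\tau,\tau')$-grid* divides $[0,\tau]$ into $m$ intervals of equal length, and $(\tau,\tau']$ into $m$ intervals of equal endpoint ratio. Since $e^x-1\le2x$ on $[0,1]$, the interval containing $t$ has length at most
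$$(\tau+2Lt)/m.\tag{1}$$

The third tool underlies both constructions. Fix integers
$$0\le t_0<s_1<t_1<\dots<s_{2k}<t_{2k}=M,$$
and a probability distribution with mass $\nu_j$ at $s_j$. We call $[t_{j-1},t_j]$ the $j$th *window*, and put
$$\bar u_i=\sum_{j:\,s_j\ge i}\nu_j\qquad(i\in[M]).\tag{2}$$
For $J\subseteq[2k]$, let $\mu_J$ be the distribution obtained by moving the mass at $s_j$ to $t_{j-1}$ and $t_j$, preserving its mean, for every $j\in J$.

**Proposition 3.** *Suppose that items $1,\dots,M$ have strictly increasing weights and that $\alpha$ is $k$-ordered. Let $\psi(s)$ be the sum of the $s$ largest of $\alpha_1,\dots,\alpha_M$. Then, for some $J$ with $|J|=k$,*
$$\sum_{i\in[M]}\alpha_i\bar u_i\le\mathbb E_{X\sim\mu_J}\,\psi(X).$$

*Proof.* Partition the support within $[M]$ into at most $k$ ordered sets. Obtain $\bar\alpha$ by averaging the coefficients on each set. On such a set, $\alpha_i$ is nondecreasing in $i$ and $\bar u_i$ is nonincreasing. Chebyshev's sum inequality gives $\sum\alpha_i\bar u_i\le\sum\bar\alpha_i\bar u_i$.

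Let $\varphi(s)$ be the sum of the $s$ largest entries of $\bar\alpha$, interpolated linearly. Since $\bar\alpha$ is an average of permutations of $(\alpha_1,\dots,\alpha_M)$, we have $\varphi\le\psi$ at the integers. Counting zero, $\bar\alpha$ has at most $k+1$ values, so $\varphi$ has at most $k$ breakpoints. Hence $\varphi$ is affine on each window in some set $J$ of $k$ windows. Then
$$\sum_i\bar\alpha_i\bar u_i\le\sum_j\nu_j\varphi(s_j)=\mathbb E_{\mu_J}\varphi\le\mathbb E_{\mu_J}\psi.\qquad\square$$

## 3 Fraction of the Integrality Gap Closed

Define
$$F(n,k)=\inf\frac{val(P)-val(P_k)}{val(P)-val(KP)},\tag{3}$$
over all instances with at most $n$ items and $val(P)>val(KP)$. Complementing the variables does not change this fraction, so it also applies to minimum knapsack.

**Theorem 1.**

*(a) For $k\ge1$ and $n\ge(9k)^{12}$,*
$$F(n,k)\le\cosh^{-2}\Big(\frac{\ln n}{96k}\Big)<4n^{-1/(48k)}.$$

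*(b) For $k\ge3$ and $n\ge2$,*
$$F(n,k)\ge\max\Big\{\tfrac12(2n)^{-4/k},\ 1-\Big(\frac{64\ln n}{k}\Big)^2\Big\}.$$

*Consequently, for $3\le k\le n^{1/12}/9$ and $\theta=(\ln n)/k$, we have $\ln(1/F(n,k))=\Theta(\min\{\theta,\theta^2\})$.*

*Proof.* (a) We build a knapsack in which the sum of the squares of certain item counts must be large. The marginals of the auxiliary items will reveal only the first two moments of each count. This lets us choose the distribution of the counts after seeing the VI.

*Parameters.* Let $R=n^{1/(48k)}$. Start with $t_0=1$, and obtain each term of $t_0,s_1,t_1,\dots,t_{2k}=M$ by multiplying the previous one by $R$ and rounding up. Then $M\le\sum_{h=0}^{4k}R^h\le5kn^{1/12}$. Put
$$v_j=(s_j-t_{j-1})(t_j-s_j)\ge\max\{1,\ s_j^2(R-1)^2/R\}.$$
Take $\nu_j=\eta/v_j$, where $\eta$ normalizes the total mass, and let $e=\sum_j\nu_js_j^2\ge1$.

Spreading the mass in window $j$ raises the second moment by $\nu_jv_j=\eta$. Hence all $\mu_J$ with $|J|=k$ have the same mean and the same second moment $(1+\kappa)e$, where
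$$\kappa=\frac{k}{\sum_js_j^2/v_j}\ge\max\Big\{\frac1{2M^2},\ \frac{(R-1)^2}{2R}\Big\}.$$
Set $T=4M^4$ and $Q=\lceil T(1+\kappa/2)e\rceil$. Note that $T\kappa e/2\ge M^2$.

*A system of equations.* For $g\in[T]$, $i,j\in[M]$ and $l\in[TM^2]$, consider binary variables satisfying
$$\begin{gathered}\sum_iu_{gi}-\sum_ix_{gi}=0,\qquad p_{gij}+p'_{gij}=x_{gi},\qquad p_{gij}+p''_{gij}=x_{gj},\\ \sum_{g,i,j}p_{gij}-\sum_lw_l=Q.\end{gathered}\tag{4}$$
There are $T(2M+4M^2)\le20M^6\le(9k)^6\sqrt n\le n$ variables. Every solution satisfies
$$f:=\sum_{g,i}(2i-1)u_{gi}\ \ge\ \sum_g\Big(\sum_iu_{gi}\Big)^2\ \ge\ \sum_{g,i,j}p_{gij}\ \ge\ Q.\tag{5}$$

*Random solutions.* Let $J_1,\dots,J_T$ be any sets of $k$ windows each. We claim that random counts $X_g\sim\mu_{J_g}$ can be coupled so that $\sum_gX_g^2\ge Q$ always holds.

We use the rearrangement idea of Coffman and Yannakakis (1984). Suppose that two random variables each range over an interval of length $M^2$, and couple them in opposite orders. Between any two outcomes they change in opposite directions, so their sum also ranges over an interval of length $M^2$. Apply this repeatedly to the partial sum and the next $X_g^2$. The total is then always at least its mean minus $M^2$, and so at least $T(1+\kappa/2)e$. It is an integer, which proves the claim.

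Given these counts, choose $x_g$ uniformly among the vectors with $X_g$ ones. Set $p_{gij}=x_{gi}x_{gj}$, and determine $p',p''$ from (4). Choose $w$ uniformly among the vectors with $\sum_gX_g^2-Q$ ones. *Any* choice of $X_g$ ones in each $u_g$ completes a solution.

The expectations of $x_{gi}$ and $p_{gii}$ are $\mathbb EX_g/M$. For $i\ne j$, the expectation of $p_{gij}$ is $\mathbb E[X_g(X_g-1)]/(M(M-1))$. By (4) and symmetry, these determine the expectations of $p',p''$ and $w$. None of them depends on $J_1,\dots,J_T$.

Let $\bar y$ have these expectations as its auxiliary coordinates, and let $\bar u_{gi}=\bar u_i$ as in (2). Since $\sum_i\bar u_i=\mathbb EX_g$, the point $\bar y$ satisfies (4). Moreover, $f(\bar y)=Te$.

*The knapsack.* Add the equations (4), multiplied by distinct powers of a large integer. The resulting equation has the same binary solutions. Every variable has a nonzero coefficient, and $u_{g1},\dots,u_{gM}$ have equal positive coefficients. Complement the variables with negative coefficients, in $\bar y$ as well. This gives an equation $ay=b$ with positive integer data.

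Delete any item with $a_i>b$. It vanishes in every solution, so it is an auxiliary item and also vanishes in $\bar y$. As there are several solutions, $b<a(N)$.

Now add $i\epsilon$ to the weight of $u_{gi}$, and add the total increase $\epsilon'$ to the capacity, with $\epsilon>0$ so small that $\epsilon'<1$. This is our knapsack. Keeping $a,b$ for the unperturbed data, we still have $Y=\{y\in\{0,1\}^N:ay\le b\}$.

To see that $\bar y\in P_k$, let $\alpha y\le\beta$ be a $k$-ordered VI. Apply Proposition 3 to each group $u_g$ to obtain $J_g$. In the random solution above, choose the $X_g$ items of group $g$ with the largest coefficients. This gives a random $y\in Y$ with $\alpha\bar y\le\mathbb E\,\alpha y\le\beta$.

*The gap.* Take $cy=\rho\,ay-f(y)$ with $\rho=\max\{Q,2M\}$, so that $c\ge0$. A point of $Y$ either has $ay\le b-1$ or satisfies (5). Therefore
$$val(KP)\le\rho b-Q<\rho b-Te\le val(P_k)\le val(P)\le\rho(b+\epsilon').$$
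Replacing $val(P)$ by an upper bound cannot decrease the fraction in (3). Hence $F(n,k)\le(Te+\rho\epsilon')/(Q+\rho\epsilon')$. Letting $\epsilon\to0$ gives
$$F(n,k)\le\frac1{1+\kappa/2}\le\frac{4R}{(R+1)^2}=\cosh^{-2}\big(\tfrac12\ln R\big)<\frac4R.$$

(b) Scale $c$ so that $val(P)-val(KP)=1$, and fix $\bar y\in P_k$. By duality, there is $\rho\ge0$ with $val(P)=\rho b+\sum_ir_i^+$, where $r=c-\rho a$. For any vector $r$, define
$$D_r(y)=\rho b+\sum_ir_i^+-(\rho a+r)y=\rho(b-ay)+\sum_{r_i>0}r_i(1-y_i)+\sum_{r_i\le0}|r_i|y_i.$$
All terms on the right are nonnegative on $P$. Initially, $D_r(y)=val(P)-cy$, which is at least 1 on $Y$. Truncate the entries of $r$ to $[-1,1]$. This preserves $D_r\ge1$ on $Y$ and $\rho a+r\ge0$, and does not increase $D_r(\bar y)$. It suffices to bound the new $D_r(\bar y)$ from below.

For the first bound, let $m=\lfloor(k-1)/2\rfloor\ge k/4$. Put $r_i'=0$ if $|r_i|\le1/(2n)$. Otherwise, keep the sign of $r_i$ and round its absolute value up to the nearest $(2n)^{-h/m}$, $0\le h<m$. Then $D_{r'}\ge1/2$ on $Y$.

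In the form $\alpha y\le\beta$, this inequality has $\alpha=\rho a+r'$. Raising its negative coefficients to zero strengthens it and preserves validity, since $Y$ is closed under removing items. The result is $k$-ordered, because $r'$ has at most $2m+1$ values. Hence $1/2\le D_{r'}(\bar y)\le(2n)^{1/m}D_r(\bar y)$.

For the second bound, we may assume $k>64\ln n$ and $D_r(\bar y)<1$. Write $D_r\ge1$ as $\alpha y\le\beta$ with $\alpha=\rho a+r$. Its violation at $\bar y$ is $V=1-D_r(\bar y)$.

While there is an inversion $(i,j)$ with $\bar y_i\le\bar y_j$, swap it and update $r=\alpha-\rho a$. As before, this terminates. It preserves validity and does not decrease $\alpha\bar y$. By Proposition 1(a), it keeps $|r_i|\le1$ and, by convexity, does not increase $\sum_ir_i^+$. Thus $D_r(\bar y)\le1$ still holds. Writing $\xi_i=1-\bar y_i$ if $r_i>0$ and $\xi_i=\bar y_i$ otherwise, we get $\sum_i|r_i|\xi_i\le1$.

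Let $m=\lfloor k/8\rfloor\ge k/16\ge\ln n$. Apply Proposition 2 separately to $\{i:r_i>0\}$ and $\{i:r_i\le0\}$, using the $(1/n,1)$-grid for both $|r_i|$ and $\xi_i$. The resulting VI is $8m$-ordered, so $\bar y$ satisfies it. By (1) and $2\ln n\ge1$,
$$V\le\Big(\frac{2\ln n}m\Big)^2\sum_i\Big(|r_i|+\frac1n\Big)\Big(\xi_i+\frac1n\Big)\le4\Big(\frac{2\ln n}m\Big)^2\le\Big(\frac{64\ln n}k\Big)^2.$$

The last assertion follows from (a) and $\ln\cosh x=\Theta(\min\{x,x^2\})$, together with the second bound of (b) for $\theta\le1/128$ and the first bound otherwise. □

**Remark 2.** Choosing another constraint to represent $Y$ does not avoid the obstacle in (a). For each perturbed item, add a zero-profit item that fills the knapsack exactly together with it, and give the new item coordinate 0 in $\bar y$. The new item does not fit with any heavier item, so every representation must order the perturbed items in the same way. The proof is unchanged, and the number of items at most doubles.

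## 4 Approximation Ratio

We treat the two forms of the problem together.

- In the *max form*, $\sigma=1$, a solution $S$ is the set of packed items, and $a(S)\le b$.
- In the *min form*, $\sigma=-1$, a solution $S$ is the set of unpacked items, and $a(S)\ge\lambda$. This is the form that arises in fixed-charge transportation.

In both forms we maximize $\sigma c(S)$. A point $y$ corresponds to $x=y$ in the max form and to $x=\mathbf 1-y$ in the min form. The *ratio* of an instance with positive optimum is the larger of its integer optimum and its optimum over $P_k$, divided by the smaller. Let $G_\sigma(n,k)$ be its supremum over instances with at most $n$ items.

Always $G_\sigma(n,k)\le2$. For the max form, this is the classical bound for $P$. For the min form, the knapsack cover inequalities give at least half the integer optimum (Carr et al., 2000).

**Theorem 2.** *Let $\sigma\in\{1,-1\}$, $k\ge1$ and $n\ge14k$.*

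*(a) With $\ell=\min\{2k,\lfloor\log_2(n/(7k))\rfloor\}$, we have $G_\sigma(n,k)\ge1+\ell/(8832k^2)$.*

*(b) We have $G_\sigma(n,k)\le1+O(\ln(n/k)/k^2)$. If $k\ge6$, then also $G_\sigma(n,k)\le1+4/(k-5)$.*

*Consequently, $G_\sigma(n,k)=1+\Theta(\min\{1/k,\ \ln(n/k)/k^2\})$.*

*Proof.* (a) Let $p=\lceil2k/\ell\rceil$ and $\Delta_j=2^{\lfloor(j-1)/p\rfloor}\le2^{\ell-1}$ for $j\in[2k]$. Use the windows given by $t_0=0$, $s_j=t_{j-1}+\Delta_j$ and $t_j=s_j+\Delta_j$, with $\nu_j=1/(2k)$. Define on $\mathbb R$ the nondecreasing concave function
$$h(s)=\sum_{j=1}^{2k}\frac{\min\{s,s_j\}}{\Delta_j},\qquad H=h(M).$$
Then $M\le2k2^\ell$. Since $s_j\le4p\Delta_j$, we have $1\le H\le8kp\le32k^2/\ell$. Also, $h$ is affine on $[s_j,t_j]$, and
$$h(t_{j-1})+h(t_j)=2h(s_j)-1.\tag{6}$$

*The instance.* There are $8k+2$ big items, with the following parameters.

| Item | $g$ | $o$ | $\pi$ |
|---|---|---|---|
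| $A_j$ | 9 | $2s_j$ | $2h(s_j)-1$ |
| $A'_j$ | 10 | $s_j+t_j$ | $h(s_j)+h(t_j)$ |
| $B_j$ | 6 | $-s_j$ | $-h(s_j)$ |
| $B'_j$ | 7 | $-t_j$ | $-h(t_j)$ |
| $D$ | 1 | 0 | 0 |
| $D'$ | 1 | 0 | 1 |

A big item has weight $7Mg-\sigma o$ and objective coefficient $4Hg-\sigma\pi$, both positive. Small item $i\in[M]$ has weight $1+i\epsilon$ and objective coefficient $h(i)-h(i-1)$. Choose $\epsilon>0$ with $\epsilon'=\sum_ii\epsilon<1$. Set $b=119M+\epsilon'$ in the max form, and $\lambda=120M$ in the min form. The number of items is $M+8k+2\le7k2^\ell\le n$.

For a set $S$, let $g,o,\pi$ now denote the totals over its big items, and put $d=\sigma(17-g)$. Suppose that $s$ small items are packed, and that their objective coefficients sum to $v$. By concavity, $v\le h(s)\le H$. Put $c_0=68H$ in the max form and $c_0=69H$ in the min form. In both forms,
$$S\text{ is feasible}\iff s\le o+7Md,\qquad\qquad\sigma(c(S)-c_0)=v-\pi-4Hd.\tag{7}$$

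*No solution is better than $c_0$.* The table gives $|o|\le Mg/3$ and $\pi\ge-Hg/6$. If $d\ne0$, then $g\le18|d|$. Thus $d<0$ makes $S$ infeasible, while $d>0$ gives $v-\pi-4Hd\le H+3Hd-4Hd\le0$.

If $d=0$, it suffices to prove $\pi\ge h(o)$. The only ways to obtain $g=17$ are the following. In each case we use that $h(z-\delta)+h(z+\delta)$ is nonincreasing in $\delta\ge0$.

- The big items are $A_j,B_l,D,D'$. Then $\pi=2h(s_j)-h(s_l)\ge h(2s_j-s_l)=h(o)$.
- They are $A_j,B'_l$ and one of $D,D'$. Since $|t_l-s_j|\ge\Delta_j$, equation (6) gives $\pi\ge2h(s_j)-1-h(t_l)\ge h(2s_j-t_l)=h(o)$.
- They are $A'_j,B_l$ and one of $D,D'$, or they are $A'_j,B'_l$. Let $z=s_l$ or $z=t_l$, respectively. Then $\pi\ge2h\big(\tfrac{s_j+t_j}2\big)-h(z)\ge h(s_j+t_j-z)=h(o)$.

*A better point in $P_k$.* Let $\bar x$ be $3/4$ on $D$, $1/4$ on $D'$, and $1/(4k)$ on every other big item. On the small items, take $\bar y_i=\bar u_i$ from (2).

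Given a $k$-ordered VI $\alpha y\le\beta$, obtain $J$ from Proposition 3, and choose $j\in[2k]$ uniformly.

- If $j\notin J$, choose $\{A_j,B_j,D,D'\}$ or $\{A'_j,B'_j\}$ with equal probability. Both have $o=s_j$.
- If $j\in J$, choose $\{A_j,B'_j,D\}$ or $\{A'_j,B_j,D\}$ with equal probability. These have $o=t_{j-1}$ and $o=t_j$.

Take this set as the big items of $S$, and pack the $o$ small items with the largest $\alpha_i$. By (7), the result is feasible. The big items have marginals $\bar x$, and $o\sim\mu_J$. Hence $\alpha\bar y\le\mathbb E\,\alpha y\le\beta$, so $\bar y\in P_k$.

The identity in (7) is linear, so it also holds at $\bar x$. There we have $d=0$, $v=\sum_j\nu_jh(s_j)$ and $\pi=v-1/4$. Thus $\sigma(c\bar x-c_0)=1/4$, and the ratio is at least $1+1/(276H)$. This proves (a).

(b) *Reduction to a deepest cut.* Let $\bar x$ correspond to a point of $P_k$. Maximize $\sigma c\bar x$ over all $c\ge0$ with $\sigma c(S)\le\sigma$ for every feasible $S$. Choose an optimal $c$ with $c(N)$ smallest, and let $\gamma=c\bar x$. It suffices to bound $\gamma^\sigma$. We may assume $\gamma>0$, which holds automatically in the min form because $G_\sigma\le2$.

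Call a feasible $S$ *tight* if $c(S)=1$. By complementary slackness, there is a convex combination $x$ of tight sets with $\bar x=\gamma x$ on the support of $c$. Let $y^*$ be the point corresponding to $x$.

Every item in the support belongs to a tight set. Otherwise we could lower its coefficient without loss, using $\bar x_i=0$ in the max form. Proposition 1(b) now gives two facts:

1. For every inversion $(i,j)$ of $c$, we have $y_i^*\ge y_j^*$.
2. Every reversal in the support lies in a tight set. Indeed, take a tight set containing its heaviest item in the max form, or its lightest item in the min form.

Suppose that $\alpha$ is $k$-ordered, is supported within the support of $c$, and satisfies $\sigma\alpha(S)\le\sigma\beta$ for all feasible $S$. Then $\sigma\gamma\,\alpha x\le\sigma\beta$. When $\beta$ and $\alpha x$ are positive, this gives
$$\gamma^\sigma\le\big(\beta/(\alpha x)\big)^\sigma.\tag{8}$$

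*Splitting the items.* Fix an integer $m\ge3$. As in Ibarra and Kim (1975), we separate large and small coefficients. By fact 2, the items with $c_i>1/m$ form a union of $m-1$ ordered sets.

Sort the remaining support items by nonincreasing $\sigma c_i/a_i$. Let $U$ be the shortest prefix with $c(U)>1$, or all these items if there is no such prefix. Let $W$ be the rest. Then $c(U)\le1+1/m$.

If $W\ne\emptyset$, let $\rho$ be the value of $c_i/a_i$ at the last item of $U$. Put $\hat c_i=\rho a_i$ on $W$ and $\hat c_i=c_i$ elsewhere. Then $r=\sigma(\hat c-c)\ge0$. We claim that
$$\sigma\hat c(S)\le\sigma+1/m\quad\text{for every feasible }S.\tag{9}$$
This is clear if $W=\emptyset$. Otherwise, replace $S\cap(U\cup W)$ by the fractional prefix of the same weight, which does not decrease $\sigma\hat c$. If this prefix contains $U$, we must be in the min form, since $c(U)>1$, and then (9) holds. If it does not, round its fractional item down in the max form or up in the min form. The resulting set is feasible and avoids $W$, and the rounding changes its value by at most $1/m$. This proves (9).

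In particular, $r(S)\le1/m$ for every tight $S$, and so $rx\le1/m$.

*The bound independent of $n$.* Apply Proposition 2 to (9) on $U$, with one interval for the coefficients and $m$ equal intervals for $y^*$. Since $W$ is ordered for $\hat c$, the resulting $\alpha$ is $2m$-ordered. Furthermore,
$$|\alpha x-\hat cx|\le c(U)/m\le1/(m-1),\qquad\sigma\hat cx\ge\sigma.$$
With $\beta=1+\sigma/m$, inequality (8) gives $\gamma^\sigma\le m/(m-2)$ in both forms. Taking $m=\lfloor k/2\rfloor$ yields $1+4/(k-5)$ for $k\ge6$.

*The bound depending on $n$.* Since $G_\sigma\le2$, we may assume $k\ge63$. Let $m=\lfloor k/7\rfloor\ge9$ and $L=\ln(n/m)=\Theta(\ln(n/k))$. If $L>m$, the previous bound suffices. Assume $L\le m$, and modify $c$ as follows.

- Keep the coefficients of the items of $W$ with $r_i>1/m^2$. By fact 2 and $r(S)\le1/m$, they form a union of $m-1$ ordered sets.
- For the other items of $W$, round $r_i$ up to the right endpoint $r_i'$ of its interval in the $(1/(mn),1/m^2)$-grid. Use the coefficient $(\rho a_i-\sigma r_i')^+$. This does not increase $\sigma c_i$, so validity with $\beta=1$ is preserved. These items form a union of $2m$ ordered sets. By (1) and $rx\le1/m$, the value at $x$ changes by at most $(1+2L)/m^2$.
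- Apply Proposition 2 to $U$, using the $(1/n,1/m)$-grid for the coefficients themselves and $m$ equal intervals for $y^*$. This gives $3m-1$ ordered sets. By (1) and $c(U)\le2$, the value at $x$ changes by at most $(1+4L)/(2m^2)$.

Including the large items, the resulting $\alpha$ is $7m$-ordered, and
$$|\alpha x-1|\le\delta:=(2+4L)/m^2<1/2.$$
By (8), $\gamma^\sigma\le1+2\delta=1+O(\ln(n/k)/k^2)$. □

**Example 1.** For $k=\ell=1$, the max form of the construction has $b=476.1$ and
$$a=(250,277,169,198,246,273,171,200,28,28,\ 1.01,1.02,1.03,1.04),$$
$$c=(141,155,98,115,137,152,100,116,16,15,\ 2,1,1,0).$$
The inequality $cy\le272$ is valid. The point $\bar y=(\tfrac14,\dots,\tfrac14,\tfrac34,\tfrac14,1,\tfrac12,\tfrac12,0)$, whose first eight entries are $\tfrac14$, satisfies every 1-ordered VI. Yet $c\bar y=272.25$.

## 5 Conclusions

We studied all inequalities whose coefficients follow the weights on a limited number of sets. For fixed $k$, they can leave almost the whole integrality gap open. Extending qPCIs to arbitrarily many classes with arbitrary coefficients therefore cannot guarantee a constant fraction of the gap, as long as the weight-order rule is kept. Allowing $k$ ordered sets does guarantee a ratio of $1+O(1/k)$, and this rate is best possible when the number of items is unrestricted.

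These are worst-case results about closures. The instances in Theorem 1 have very large weights, so they do not conflict with the computational success of qPCIs on small data. We have not optimized the constants or studied separation over $P_k$. The exact exponent of $F(n,k)$ for fixed $k\ge3$, and a matching guarantee for $k\le2$, remain open.

## References

Anand, G., Jayaswal, S., and Srirangacharyulu, B. (preprint). Facets of the knapsack polytope from non-minimal covers.

Balas, E. and Zemel, E. (1978). Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34(1):119–148.

Bienstock, D. and McClosky, B. (2012). Tightening simple mixed-integer sets with guaranteed bounds. *Mathematical Programming*, 133:337–363.

Bienstock, D. and Zuckerberg, M. (2018). Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets. arXiv:1806.07435.

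Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA 2000*, pages 106–115.

Coffman, E. G. and Yannakakis, M. (1984). Permuting elements within columns of a matrix in order to minimize maximum row sum. *Mathematics of Operations Research*, 9(3):384–390.

Faenza, Y., Malinović, I., Mastrolilli, M., and Svensson, O. (2018). On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850.

Faenza, Y. and Sanità, L. (2015). On the existence of compact $\varepsilon$-approximated formulations for knapsack in the original space. arXiv:1503.04717.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468.

Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78(8):876–877.

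Weismantel, R. (1997). On the 0/1 knapsack polytope. *Mathematical Programming*, 77:49–68.
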